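# The Worst-Case Size of Multiple Objective Linear Programs and the Number of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many vertices the upper image of a multiple objective linear program with $m$ inequality constraints and $q$ objectives can have. For every fixed $q\ge2$, the maximum agrees up to a factor polynomial in $m$ with the maximal number of Nash equilibria of a nondegenerate bimatrix game of rank at most $q-1$ with $m$ pure strategies in total. Both numbers grow like $\gamma_q^{m+o(m)}$. As $q\to\infty$, the constants $\gamma_q$ converge to the growth constant for nondegenerate games of arbitrary rank, which lies between $1.553$ and $1.612$. We also show that $\gamma_3>1.42>\sqrt2$, so deformed cubes are not the worst case for three or more objectives. The exact values of the constants remain open.

## 1 Introduction

Linear programs with two objectives and exponentially many nondominated vertices have been known since the work of Murty [14] and Goldfarb [6]. They come from deformed $n$-cubes all of whose $2^n$ vertices are visible in a planar projection. Amenta and Ziegler [2] developed these examples into a theory of deformed products, and projections to higher dimensions were studied in [17, 12].

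The size of such a projection is the size of the solution of a multiple objective linear program. Benson's algorithm [3] and its dual variant [5] compute the vertices and facets of the upper image, and running times are measured against these numbers [4]. With $m$ constraints, the cubes give $2^{m/2}$ vertices, while McMullen's upper bound theorem [13] allows about $1.618^m$. We know of no published construction with a fixed number of objectives whose growth rate exceeds $\sqrt2$.

A similar gap has been studied separately in game theory. Quint and Shubik [15] conjectured that a nondegenerate $d\times d$ bimatrix game has at most $2^d-1$ Nash equilibria. Von Stengel [18] disproved this by games with about $2.414^d$ equilibria, and Keiding [11] gave an upper bound of about $2.598^d$; see [8, 9] for recent work. Kannan and Theobald [10] defined the rank of a game as the rank of the sum of its payoff matrices. They asked whether a bound on the rank lowers the maximal number of equilibria. For rank one, Adsul et al. [1] showed that the equilibria lie on the solution path of a parametric linear program and that there can be exponentially many.

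We show that, up to polynomial factors, the extremal problem for $q$ objectives is the extremal problem for games of rank $q-1$. The starting point is the geometric duality of Heyde and Löhne [7]. A vertex of the primal image corresponds to a facet of the dual image. Passing to a vertex of that facet gives, for generic data, a primal and a dual basic solution with complementary supports, apart from $q-1$ common zeros. Such pairs are the equilibria of a game, and the coupling function of geometric duality bounds its rank.

In the other direction, we chain arbitrarily many games of rank $q-1$ into one program with $q$ objectives. The numbers of strategies add and the numbers of equilibria multiply, but the number of objectives does not grow. Since every game has some finite rank, fixed numbers of objectives come arbitrarily close to the growth rate of unrestricted games.

This has consequences on both sides. For large fixed $q$, the upper image can have more than $1.55^m$ vertices. If $q$ and the number of constraints per variable are both large, the base of the exponential in McMullen's bound is asymptotically sharp. Games of large fixed rank come arbitrarily close to the growth rate of arbitrary games, whatever that rate is. Finally, an explicit example shows that three objectives already beat the cubes, and hence that the bound of Quint and Shubik fails for rank two.

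## 2 Preliminaries

We write $\mathbf 1$ for a vector of ones and $[m]$ for $\{1,\dots,m\}$. Index sets as subscripts select entries, rows or submatrices. For $q\ge2$, $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times n}$ and $b\in\mathbb R^m$, consider

$$\text{(P)}\qquad \text{minimize } Mx\quad\text{over}\quad \mathcal X:=\{x\in\mathbb R^n\mid Ax\ge b\}.$$

Its *upper image* is $\mathcal P:=M[\mathcal X]+\mathbb R^q_+$. Equations can be eliminated, and constants in the objectives only translate $\mathcal P$. We therefore allow both and count only inequalities as constraints.

The dual image of [7] is

$$\mathcal D:=\{(c_1,\dots,c_{q-1},b^Tu-\tau)^T\mid (u,c,\tau)\ge0,\ A^Tu=M^Tc,\ \mathbf 1^Tc=1\}.$$

A face of $\mathcal D$ is *$K$-maximal* if at none of its points can the last coordinate alone be increased within $\mathcal D$. Geometric duality [7, Theorem 1 and Lemma 6] provides an inclusion reversing bijection $\Psi$ from the $K$-maximal proper faces of $\mathcal D$ onto the proper faces of $\mathcal P$, with $\dim\mathcal F^*+\dim\Psi(\mathcal F^*)=q-1$.

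We shall produce vertices of $\mathcal P$ by the following observation.

**(V)** *Write $y=Mx$. Suppose that each of $v$ distinct points of $\mathcal X$ is the unique minimizer over $\mathcal X$ of some function $y_q+\sum_{l<q}\mu_ly_l$. If the last objective is replaced by $y_q-\Lambda\sum_{l<q}y_l$ with $\Lambda$ large, then $\mathcal P$ has at least $v$ vertices.*

Indeed, in terms of the new objectives these functions have the positive weights $(\mu+\Lambda\mathbf 1,1)$. Each of them therefore exposes a vertex of $\mathcal P$, and these vertices are distinct because the minimizers are unique.

A *game* is a pair $\Gamma=(R,S)$ of real $d\times d'$ matrices. Its *size* is $d+d'$ and its *rank* is the rank of $R+S$. Exchanging the players gives the game $(S^T,R^T)$. Mixed strategies are probability vectors $\xi\in\mathbb R^d$ and $\eta\in\mathbb R^{d'}$. The *best responses* to $\eta$ and to $\xi$ are the indices of the largest entries of $R\eta$ and of $S^T\xi$, respectively. The pair $(\xi,\eta)$ is an *equilibrium* if the support of each strategy consists of best responses to the other. We write $\nu(\Gamma)$ for the number of equilibria.

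A game is *nondegenerate* if no mixed strategy has more best responses than the size of its support. Degeneracy makes a square matrix of the form $(R_{IJ},\mathbf 1)$ or $((S_{IJ})^T,\mathbf 1)$ singular. Hence $(R+E,S-E)$ is nondegenerate for almost all $E$.

We call an equilibrium with supports $I,J$ *regular* if $|I|=|J|$, the sets of best responses are exactly $I$ and $J$, and the two linear systems

$$R_{IJ}\eta_J=\alpha\mathbf 1,\ \ \mathbf 1^T\eta_J=1\qquad\text{and}\qquad (S_{IJ})^T\xi_I=\beta\mathbf 1,\ \ \mathbf 1^T\xi_I=1\tag{1}$$

in $(\eta_J,\alpha)$ and $(\xi_I,\beta)$ are nonsingular. A regular equilibrium is determined by its supports and persists under small perturbations of the game. In a nondegenerate game every equilibrium is regular. The first two conditions follow by counting. If a system in (1) were singular, we could move along its kernel until a support shrinks or a new best response appears, contradicting nondegeneracy.

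Finally, let $L$ be a set with $d+d'$ elements, and let $V,W\subseteq\mathbb R^L$ be subspaces of dimensions $d+1$ and $d'+1$. A set $N\subseteq L$ with $|N|=d$ is *complementary* for $(V,W)$ if

- $\{x\in V\mid x_N=0\}$ is spanned by a vector that is positive on $L\setminus N$, and
- $\{u\in W\mid u_{L\setminus N}=0\}$ is spanned by a vector that is positive on $N$.

## 3 Main result

Let $v_q(m)$ be the maximal number of vertices of $\mathcal P$ over all problems (P) with $q$ objectives and at most $m$ constraints. Let $g_r(m)$ be the maximal number of equilibria of a nondegenerate game of size at most $m$ and rank at most $r$. We set

$$h_q(m):=\sum_{i=0}^{q-1}\binom mi,\qquad \gamma_q:=\sup\left\{\nu(\Gamma)^{1/\operatorname{size}\Gamma}\ \middle|\ \Gamma\text{ nondegenerate},\ \operatorname{rank}\Gamma\le q-1\right\}.$$

The same supremum without a bound on the rank is denoted by $\gamma$. Clearly $\gamma_2\le\gamma_3\le\dots$ and $\gamma_q\to\gamma\le2$.

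**Theorem 1.** *Let $q\ge2$.*

(a) *Let $\Gamma_1,\dots,\Gamma_T$ be nondegenerate games of rank at most $q-1$, where $\Gamma_t$ is a $d_t\times d_t'$ game. Then there is a problem (P) with $q$ objectives, $m=\sum_t(d_t+d'_t)$ constraints and $n=\operatorname{rank}A=\sum_td'_t$ variables such that $\mathcal P$ has at least $\nu(\Gamma_1)\cdots\nu(\Gamma_T)$ vertices.*

(b) *Let (P) have $q$ objectives and $m$ constraints, let $n=\operatorname{rank}A$, and let $\mathcal P$ have $v>h_q(m)$ vertices. Then $q\le n<m$, and for all $d\ge n-q+1$ and $d'\ge m-n$ there is a nondegenerate $d\times d'$ game of rank at most $q-1$ with at least $v/h_q(m)-1$ equilibria.*

(c) *For all $m\ge2$,*

$$g_{q-1}(m)\ \le\ v_q(m)\ \le\ h_q(m)\,\bigl(g_{q-1}(m)+1\bigr),\tag{2}$$

*and*

$$\lim_{m\to\infty}v_q(m)^{1/m}=\lim_{m\to\infty}g_{q-1}(m)^{1/m}=\gamma_q .$$

*Moreover, $v_{q(m)}(m)^{1/m}\to\gamma$ whenever $q(m)\to\infty$ and $q(m)/m\to0$.*

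We postpone the proof to Section 5. The same constants govern the dual problem and arbitrary projections. Let $f_q(m)$ be the maximal number of facets of $\mathcal P$, or equivalently of $K$-maximal vertices of $\mathcal D$. Let $p_q(m)$ be the maximal number of vertices of an affine image in $\mathbb R^q$ of a polyhedron with at most $m$ constraints.

**Corollary 1.** *For fixed $q\ge2$, both $f_q(m)^{1/m}$ and $p_q(m)^{1/m}$ converge to $\gamma_q$.*

*Proof.* Let $\mathcal Q\subseteq\mathbb R^q$ be an affine image of a polyhedron with $m$ constraints. Each vertex of $\mathcal Q$ is exposed by a vector without zero entries. After one of the $2^q$ sign changes of the coordinates, it is therefore a vertex of $\mathcal Q+\mathbb R^q_+$. Likewise, if $\dim\mathcal Q=q$, each facet has a nonnegative inner normal after some sign change, and its hyperplane then defines a facet of $\mathcal Q+\mathbb R^q_+$. Thus $\mathcal Q$ has at most $2^qv_q(m)$ vertices and, if it is $q$-dimensional, at most $2^qf_q(m)$ facets.

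Vertices of $\mathcal P$ are vertices of $M[\mathcal X]$, so $v_q(m)\le p_q(m)\le2^qv_q(m)$. The set $\mathcal D$ is an image of a polyhedron with $m+q+1$ constraints. Geometric duality now gives

$$f_q(m)\le2^qv_q(m+q+1),\qquad v_q(m)\le2^qf_q(m+q+1).$$

The claim follows from Theorem 1(c). $\square$

Next we turn to the question of Kannan and Theobald. Let $s(d)$ be the maximal number of equilibria of a nondegenerate $d\times d$ game, and let $s_r(d)$ be the maximum for rank at most $r$.

**Corollary 2.** *For fixed $r\ge1$ we have $s_r(d)^{1/d}\to\gamma_{r+1}^2$, and also $s(d)^{1/d}\to\gamma^2$. In particular,*

$$\lim_{r\to\infty}\ \lim_{d\to\infty}s_r(d)^{1/d}=\lim_{d\to\infty}s(d)^{1/d}.$$

*Proof.* By definition, $s_r(d)\le\gamma_{r+1}^{2d}$ and $s_r(d)\le s(d)\le\gamma^{2d}$. Let $\Gamma$ be a nondegenerate game of size $k$ and rank at most $r$ with $\nu\ge2$ equilibria. Put $T=\lfloor d/k\rfloor$. Apply Theorem 1(a) with $q=r+1$ to $T$ copies of $\Gamma$ and $T$ copies with the players exchanged. The resulting problem has $n=Tk\le d$, $m=2n$ and at least $\nu^{2T}$ vertices. For large $d$, Theorem 1(b) yields

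$$s_r(d)\ge\nu^{2T}/h_{r+1}(2d)-1.$$

Hence $\liminf s_r(d)^{1/d}\ge\nu^{2/k}$, which trivially also holds for $\nu=1$. Taking the supremum over $\Gamma$, and then over $r$, completes the proof. $\square$

We have the following explicit bounds.

**Theorem 2.**

(a) $1.553<\sqrt{1+\sqrt2}\le\gamma\le(27/4)^{1/4}<1.612$.

(b) *For every $\delta\in(0,1)$ there are an even $q$ and a number $\rho_0$ with the following property. For all integers $\rho\ge\rho_0$ and all positive multiples $n$ of $q$, some problem (P) with $q$ objectives, $n$ variables and $m=\rho n$ constraints has an upper image with at least $\bigl((2e-\delta)m/n\bigr)^{n/2}$ vertices.*

(c) *For all $q\ge3$ we have $\gamma_q\ge(1165/286)^{1/4}>1.42$.*

For even $d$, von Stengel [18] proved $s(d)=\Omega((1+\sqrt2)^d/\sqrt d)$, and Keiding's bound [11] is $s(d)=O((27/4)^{d/2})$. Part (a) thus follows from Corollary 2. Parts (b) and (c) are proved in the next section.

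The constant $2e$ in (b) is best possible, since McMullen's theorem bounds the number of vertices by $2\binom m{n/2}\le2(2em/n)^{n/2}$ for any number of objectives. The deformed products of polygons in [2] give $(2m/n)^{n/2}$.

**Remark.** By Corollary 2 and Theorem 2(c), for all large $d$ there are nondegenerate $d\times d$ games of rank at most two with more than $2.018^d$ equilibria. For two objectives we do not improve on the known bound $\gamma_2\ge\sqrt2$. By Theorem 1, the cubes have the optimal growth rate for two objectives if and only if every nondegenerate $d\times d'$ game of rank one has at most $2^{(d+d')/2}$ equilibria.

## 4 Examples

The following two examples prove the remaining parts of Theorem 2.

**Example 1.** We use von Stengel's pair of cyclic polytopes [18] with unequal dimensions; for non-square games see also [9]. Let $a\le k$ be positive integers and $L=[2a+2k]$. Let $\pi$ exchange $2i-1$ and $2i$ for all $i$. With $p$ ranging over real polynomials, put

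$$V=\{(p(i))_{i\in L}\mid\deg p\le2a\},\qquad W=\{(p(\pi(i)))_{i\in L}\mid\deg p\le2k\}.$$

Consider a word with $2a$ ones and $2k$ zeros that is a concatenation of the blocks $11$, $00$ and $0110$. Let $N$ be the set of positions of its ones. Both $N$ and $\pi(L\setminus N)$ are disjoint unions of pairs $\{i,i+1\}$. The polynomial $(t-i)(t-i-1)$ is positive at all other integers, so $N$ is complementary for $(V,W)$.

Counting the words by the number $j$ of blocks $0110$, we find

$$\omega=\sum_{j=0}^a\frac{(a+k-j)!}{j!\,(a-j)!\,(k-j)!}=(1+o(1))\frac{(2k)^a}{a!}\qquad(k\to\infty)$$

complementary sets. The form $x^Tu$ on $V\times W$ has rank at most $2a+1$. By Lemma 1 below, after exchanging the players, there is a nondegenerate $2k\times2a$ game of rank at most $2a-1$ with at least $\omega-1$ equilibria.

Take $q=2a$ and $k=(\rho-1)a$, and apply Theorem 1(a) to $T$ copies of this game. We obtain $n=qT$ variables, $m=\rho n$ constraints and at least $\bigl((\omega-1)^{1/a}\bigr)^{n/2}$ vertices. As $\rho\to\infty$,

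$$(\omega-1)^{1/a}/\rho\ \to\ 2a/(a!)^{1/a}.$$

The right-hand side tends to $2e$ as $a\to\infty$. This proves Theorem 2(b).

**Example 2.** We construct problems with three objectives and $4T$ constraints, where $T\ge2$ is even. For $t=1,\dots,2T$, let $a^t_0,\dots,a^t_7\in\mathbb R^2$ be the columns of

$$\begin{pmatrix}-1&3&2&1&-1&2&1&-1\\1&1&1&1&1&-1&-1&-1\end{pmatrix}\quad(t\text{ odd}),$$

$$\begin{pmatrix}1&2&1&2&1&-2&-3&-1\\-1&1&1&1&-1&1&1&-1\end{pmatrix}\quad(t\text{ even}).$$

Set $a^t_p=0$ for all other $p$. In both matrices all entries are nonzero and consecutive columns are linearly independent.

For a large number $\theta$, let $B$ be the matrix with $2T$ pairs of rows and with columns $\ell=0,\dots,2T+6$, whose entry in pair $t$ and column $\ell$ is $\theta^{t\ell}a^t_{\ell-t+1}$. We set

$$\mathcal X=\{x\in\mathbb R^{2T}\mid B\,(1,x_1,\dots,x_{2T},0,\dots,0)^T\ge0\},\qquad Mx=(x_1,x_2,x_3)^T.$$

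Vertices will be assembled from the *moves* in the following table, where the superscript $t$ is omitted. A move consists of indices $i\le j$, numbers $c_i,\dots,c_j$ and a vector $u\in\mathbb R^2_+$. It leads from a state with number $i$ to a state with number $j-1$. Each state also carries two signs.

| $t$ | from | $c_i,\dots,c_j$ | $\sum c_pa_p$ | $u$ | $u^Ta_{i+3},\dots,u^Ta_{j+3}$ | to |
|---|---|---|---|---|---|---|
| odd | 0++ | 3, 1 | (0,4) | (1,0) | 1, −1 | 0++ |
| odd | 0++ | 1, 3, −4 | (0,0) | (1,1) | 2, 0, 1 | 1−− |
| odd | 1++ | 1 | (3,1) | (0,0) | 0 | 0++ |
| odd | 1++ | 1, −1 | (1,0) | (0,1) | 1, −1 | 1−+ |
| odd | 1++ | 1, −2, 1 | (0,0) | (1,2) | 1, 0, −1 | 2++ |
| odd | 2++ | 1 | (2,1) | (0,0) | 0 | 1++ |
| odd | 2++ | 2, −3, 1 | (0,0) | (1,1) | 1, 0, −2 | 3++ |
| odd | 3++ | 1 | (1,1) | (0,0) | 0 | 2++ |
| odd | 3++ | 1, 1 | (0,2) | (1,0) | 1, −1 | 3++ |
| even | 0++ | 1, 1 | (3,0) | (0,1) | 1, −1 | 0++ |
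| even | 0++ | 1, −2, 3 | (0,0) | (1,1) | 3, 0, −1 | 1++ |
| even | 1++ | 1 | (2,1) | (0,0) | 0 | 0++ |
| even | 1−+ | −1, 2 | (0,1) | (1,0) | 1, −2 | 1++ |
| even | 1−− | −1, 0, 1 | (0,0) | (1,2) | −1, 0, −1 | 2++ |
| even | 2++ | 1 | (1,1) | (0,0) | 0 | 1++ |
| even | 2++ | 3, −2, 1 | (0,0) | (1,3) | 1, 0, −4 | 3++ |
| even | 3++ | 1 | (2,1) | (0,0) | 0 | 2++ |
| even | 3++ | 1, 1 | (3,0) | (0,1) | 1, −1 | 3++ |

Each move has the following properties.

(i) The vectors $\sum c_pa_p$ and $u$ are nonnegative with complementary supports, and $|\operatorname{supp}u|=j-i$.

(ii) The first signs of its initial and final states are those of $c_i$ and $c_j$.

(iii) We have $u^Ta_p=0$ for $i+3<p<j+3$. If $u\ne0$, the second signs of the two states are those of $u^Ta_{i+3}$ and $-u^Ta_{j+3}$. If $u=0$, the second sign is unchanged.

A *walk* is a sequence of moves for $t=1,\dots,2T$ with matching states that starts and ends in 0++. Fix a walk. Put $\ell_0=0$ and $\ell_t=t-1+j$, where $j$ belongs to move $t$. Then move $t$ concerns the columns $\ell_{t-1},\dots,\ell_t$ of $B$, and $\ell_{2T}=2T$. Call a row of pair $t$ *tight* if it lies in the support of the vector $u$ of move $t$. There are $2T$ tight rows. Different moves for the same $t$ from the same state have different supports, so the tight rows determine the walk.

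*The primal solution.* Let $w_0=0$ and $w_\ell-w_{\ell-1}=t$ for $\ell_{t-1}<\ell\le\ell_t$. Substitute $x_\ell=\theta^{-w_\ell}\hat x_\ell$, and put $\hat x_0=1$. For fixed $t$, the exponent $t\ell-w_\ell$ is maximal over $0\le\ell\le2T$ exactly when $\ell_{t-1}\le\ell\le\ell_t$. Divide pair $t$ by this maximal power of $\theta$. As $\theta\to\infty$, its coefficients converge to those of

$$\sum_{\ell=\ell_{t-1}}^{\ell_t}\hat x_\ell\,a^t_{\ell-t+1}\ge0 .$$

In this limit the tight rows form a block triangular system of equations for $\hat x_1,\dots,\hat x_{2T}$. It is nonsingular, because each diagonal block is a nonzero entry or a pair of consecutive columns. By (ii), positive multiples of the vectors $c$ of the moves fit together to a solution. By (i), this solution satisfies all other inequalities strictly. Hence, for large $\theta$, the tight rows define a vertex of $\mathcal X$ at which no other inequality is active.

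*The dual solution.* We seek positive multipliers on the tight rows whose combination of the rows of $B$ is positive in column $3$ and zero in columns $4,\dots,2T+2$. Write the multipliers of pair $t$ as $\theta^{-w'_t}\hat u^t$, where $w'_1=0$ and $w'_{t+1}-w'_t=\ell_t+3$. For fixed $\ell$ with $3\le\ell\le2T+2$, the exponent $t\ell-w'_t$ is maximal exactly for those $t$ with $\ell_{t-1}+3\le\ell\le\ell_t+3$. Divide column $\ell$ by this maximal power of $\theta$, and prescribe the value $1$ in column $3$. The resulting square system converges to

$$\sum_{t:\ \ell_{t-1}+3\le\ell\le\ell_t+3}(\hat u^t)^Ta^t_{\ell-t+1}=\begin{cases}1,&\ell=3,\\0,&4\le\ell\le2T+2.\end{cases}$$

Assign to pair $t$ the equations with $\ell_{t-1}+3\le\ell<\ell_t+3$. The limit system is then block triangular, and it is nonsingular for the same reason as before. By (iii), it is solved by positive multiples of the vectors $u$ of the moves. So the required multipliers exist for large $\theta$. They show that the vertex is the unique minimizer over $\mathcal X$ of a function $x_3+\mu_1x_1+\mu_2x_2$.

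*The count.* One value of $\theta$ works for all of the finitely many walks. By (V), $v_3(4T)$ is at least the number of walks. The numbers of ways to pass between the states 0++, 1++, 2++, 3++ by an odd move followed by an even move are the entries of

$$Z=\begin{pmatrix}1&1&1&0\\1&3&0&1\\1&0&1&1\\0&1&1&2\end{pmatrix}.$$

This matrix is symmetric and irreducible. For $z=(6,12,5,9)^T$ we have $Zz=(23,51,20,35)^T$, so its largest eigenvalue satisfies

$$\lambda\ge\frac{z^TZz}{z^Tz}=\frac{1165}{286}.$$

The number of walks is the first diagonal entry of the $T$-th power of $Z$. Since $T$ is even and the Perron eigenvector is positive, this entry is at least a positive constant times $\lambda^T$. Theorem 1(c) gives $\gamma_3^4\ge1165/286$, which proves Theorem 2(c).

## 5 Proof of the main result

We need four lemmas. The first is a homogeneous form of the known passage from pairs of labeled polytopes to games [18, Proposition 2.1], in which we keep track of the rank.

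**Lemma 1.** *Let $V,W\subseteq\mathbb R^L$ have dimensions $d+1$ and $d'+1$, where $|L|=d+d'$. Suppose that $(V,W)$ has $\omega\ge2$ complementary sets and that the form $x^Tu$ on $V\times W$ has rank at most $r+2$. Then there is a nondegenerate $d\times d'$ game of rank at most $r$ with at least $\omega-1$ equilibria. The same holds for all larger numbers of rows and columns.*

*Proof.* Fix a complementary set $N_0$ with vectors $x^0\in V$ and $u^0\in W$, and list the coordinates in $N_0$ first. Multiplying a coordinate by a positive number in $V$ and by its inverse in $W$ preserves the hypotheses. Since $x^0$ and $u^0$ have disjoint supports, we may assume $x^0=(0,\mathbf 1)$ and $u^0=(\mathbf 1,0)$. The projections $V\to\mathbb R^{N_0}$ and $W\to\mathbb R^{L\setminus N_0}$ have one-dimensional kernels and are therefore onto. Hence there are $d\times d'$ matrices $R,S$ with

$$V=\{(\xi,\ \beta\mathbf 1-S^T\xi)\mid\xi\in\mathbb R^d,\ \beta\in\mathbb R\},\qquad W=\{(\alpha\mathbf 1-R\eta,\ \eta)\mid\eta\in\mathbb R^{d'},\ \alpha\in\mathbb R\}.$$

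Adding a constant to a column of $R$ or to a row of $S$ does not change these spaces. We may thus assume that the first row and the first column of $R+S$ vanish. In the coordinates $(\xi,\beta)$ and $(\eta,\alpha)$, the form $x^Tu$ has the matrix

$$\begin{pmatrix}-(R+S)&\mathbf 1\\\mathbf 1^T&0\end{pmatrix},$$

whose rank is now $\operatorname{rank}(R+S)+2$. So the game $(R,S)$ has rank at most $r$.

Let $N\ne N_0$ be complementary, and put $I=N_0\setminus N$ and $J=N\setminus N_0$. These sets are nonempty and of equal size. The vectors belonging to $N$ have parts $\xi,\eta\ge0$ with supports $I,J$, which we normalize to sum one. Moreover, $\alpha\mathbf 1-R\eta$ and $\beta\mathbf 1-S^T\xi$ are nonnegative and vanish exactly on $I$ and $J$, respectively. The systems (1) are nonsingular, because the two spaces in the definition of a complementary set are lines. This gives $\omega-1$ distinct regular equilibria.

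To enlarge the game, add rows with constant payoffs $(-\Lambda,\Lambda)$ and then columns with constant payoffs $(\Lambda,-\Lambda)$. For large $\Lambda$ this preserves the rank and the regular equilibria. Finally, replace $(R,S)$ by a nondegenerate game $(R+E,S-E)$ with $E$ small. $\square$

**Lemma 2.** *Let $\mathcal P$ have $v\ge1$ vertices, and let $n=\operatorname{rank}A$. Then (P) can be replaced by a problem with $n$ variables and the same $m$ and $q$ that has $v$ distinct $n$-element sets $N\subseteq[m]$ with the following properties.*

(i) *$A_N$ is invertible, and $A_N^{-1}b_N$ satisfies all inequalities outside $N$ strictly.*

(ii) *The matrix $C_N:=(A_N^T)^{-1}M^T$ satisfies $C_Nc>0$ for some $c\in\mathbb R^q$.*

(iii) *If $n\ge q$, any $q$ rows of $C_N$ are linearly independent.*

*Proof.* Each vertex $y^i$ of $\mathcal P$ is exposed by all weights in some nonempty open subset of $\mathbb R^q_+$. Choose such a weight $c^i$ with $\mathbf 1^Tc^i=1$. Since $c^TMx$ is bounded below on $\mathcal X$ for an open set of weights, $M$ vanishes on $\ker A$. Restricting to a complement of $\ker A$, we may assume that $A$ has $n$ independent columns.

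For $\varepsilon>0$ and $p,p'\in(0,1)^m$, put

$$b'=b-\varepsilon p,\qquad M'=M+\varepsilon\mathbf 1(p')^TA .$$

The program $\min\{(c^i)^TM'x\mid Ax\ge b'\}$ is feasible. Its dual is feasible too, as one sees by adding $\varepsilon p'$ to a dual solution of the unperturbed program. Hence it has a primal and dual feasible basis $N_i$.

For any basis $N$, the slack of a row $l\notin N$ depends nontrivially on $p_l$, and the multiplier of a row $l\in N$ depends nontrivially on $p'_l$. For each $\varepsilon$, choose $(p,p')$ outside the finitely many hyperplanes on which one of these quantities vanishes. Then all $N_i$ satisfy (i) and (ii) for the perturbed data.

Let $\varepsilon\to0$ along a sequence on which all $N_i$ are constant. In the limit, $N_i$ is an optimal basis of the unperturbed program with weight $c^i$. Thus $MA_{N_i}^{-1}b_{N_i}=y^i$, and the sets $N_i$ are distinct. Fix one member of the sequence. Conditions (i) and (ii) are open, and (iii) holds for almost all objective matrices. A further small perturbation of $M'$ completes the proof. $\square$

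We now describe the chain of games. Let $\Gamma_t=(R_t,S_t)$ be as in Theorem 1(a), and write $R_t+S_t=F_tG_t$, where $F_t$ has $q-1$ columns. For $\varepsilon>0$, consider variables $\eta^t\in\mathbb R^{d'_t}$, $\alpha_t\in\mathbb R$ and $z^t\in\mathbb R^{q-1}$ for $t=1,\dots,T$, with $z^{T+1}=0$, subject to

$$\begin{aligned}&\eta^t\ge0,&&\sigma^t:=\alpha_t\mathbf 1-R_t\eta^t-\varepsilon F_tz^{t+1}\ge0,\\&\mathbf 1^T\eta^t=1,&&z^t=G_t\eta^t+\varepsilon z^{t+1}.\end{aligned}\tag{3}$$

The corresponding system for the other player, with $\lambda^{T+1}=0$, is

$$\begin{aligned}&\xi^t\ge0,&&\tau^t:=\beta_t\mathbf 1-S_t^T\xi^t-\varepsilon G_t^T\lambda^{t+1}\ge0,\\&\mathbf 1^T\xi^t=1,&&\lambda^t=F_t^T\xi^t+\varepsilon\lambda^{t+1}.\end{aligned}\tag{4}$$

For one game of rank one, (3) is the feasible set of the parametric program in [1]. For several games it is a deformed product in the spirit of [2, 17, 12]. The coupling is chosen so that the second deformed product (4) supplies dual solutions for the first.

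**Lemma 3.** *Any solutions of (3) and (4) satisfy*

$$\sum_{t=1}^T\varepsilon^{2t-2}\left((\xi^t)^T\sigma^t+(\tau^t)^T\eta^t\right)=\sum_{t=1}^T\varepsilon^{2t-2}(\alpha_t+\beta_t)-(\lambda^1)^Tz^1.\tag{5}$$

*Proof.* Using $R_t+S_t=F_tG_t$ and the recursions for $z^t$ and $\lambda^t$, we obtain

$$\begin{aligned}(\xi^t)^T\sigma^t+(\tau^t)^T\eta^t&=\alpha_t+\beta_t-(\xi^t)^TF_tG_t\eta^t-\varepsilon(\xi^t)^TF_tz^{t+1}-\varepsilon(\lambda^{t+1})^TG_t\eta^t\\&=\alpha_t+\beta_t-(\lambda^t)^Tz^t+\varepsilon^2(\lambda^{t+1})^Tz^{t+1}.\end{aligned}$$

Multiply by $\varepsilon^{2t-2}$ and sum over $t$. The last two terms telescope. $\square$

**Lemma 4.** *Choose an equilibrium of each $\Gamma_t$, with supports $I_t,J_t$. For all sufficiently small $\varepsilon>0$ the following statements hold.*

(i) *System (3) has exactly one solution in which, for all $t$, $\eta^t$ vanishes outside $J_t$ and $\sigma^t$ vanishes on $I_t$. All other entries of $\eta^t$ and $\sigma^t$ in this solution are positive.*

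(ii) *System (4) has a solution in which, for all $t$, $\xi^t$ has support $I_t$ and $\tau^t$ vanishes exactly on $J_t$.*

*Proof.* Impose the prescribed zeros in (3) and solve for $t=T,T-1,\dots,1$. At step $t$, the vector $z^{t+1}$ is known. The remaining entries of $\eta^t$ and the number $\alpha_t$ solve the first system in (1), with a right-hand side perturbed by $-\varepsilon(F_tz^{t+1})_{I_t}$. This system is nonsingular, and its solution determines $z^t$. The resulting solution of the equations is unique and depends continuously on $\varepsilon$. For $\varepsilon=0$ it consists of the chosen equilibrium strategies, and all other inequalities are strict by regularity. They remain strict for small $\varepsilon$. This proves (i). The same argument with the second system in (1) proves (ii). $\square$

We can now combine the lemmas.

**Proof of Theorem 1.** (a) Take $\varepsilon$ so small that Lemma 4 applies to all of the finitely many choices of equilibria. Let $\mathcal X$ be given by (3), and take the objectives

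$$(y_1,\dots,y_{q-1})^T=z^1,\qquad y_q=\sum_{t=1}^T\varepsilon^{2t-2}\alpha_t .$$

There are $\sum_t(d_t+d'_t)$ inequalities, and $\sum_td'_t$ variables remain after the equations are eliminated.

Fix a choice of equilibria and insert the solution from Lemma 4(ii) into (5). The left-hand side is nonnegative on $\mathcal X$, and it vanishes exactly at the point from Lemma 4(i). The right-hand side equals $y_q-(\lambda^1)^Tz^1$ plus a constant. So this point is the unique minimizer of that function over $\mathcal X$. In particular, $\mathcal X$ has a vertex, and its constraint matrix has full column rank. Different choices of equilibria give different sets of active inequalities and hence different points. The claim follows from (V).

(b) Pass to the problem and the $v$ sets $N$ of Lemma 2. Since $\binom mn\ge v>h_q(m)$, we have $q\le n<m$. Define subspaces of $\mathbb R^m$ by

$$V=\{Ax-tb\mid x\in\mathbb R^n,\ t\in\mathbb R\},\qquad W=\{u\mid A^Tu=M^Tc\text{ for some }c\in\mathbb R^q\}.$$

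Lemma 2(i) gives $\dim V=n+1$. By Lemma 2(iii), $M$ has rank $q$, so $\dim W=m-n+q$. On $V\times W$ we have

$$u^T(Ax-tb)=c^TMx-t\,b^Tu.$$

This is the homogeneous form of the coupling function of [7], and it has rank at most $q+1$.

Fix one of the sets $N$. The vectors $u\in W$ that vanish outside $N$ are those with $u_N=C_Nc$ for some $c$. The cone $\{c\mid C_Nc\ge0\}$ is pointed and has interior points, so it has an extreme ray. By Lemma 2(iii), exactly $q-1$ entries of $C_Nc$ vanish on this ray. Let $J\subseteq N$ be the set of their indices. (Sanyal [16] uses a related passage from vertices that survive a projection to faces of a second polytope.)

Put $L=[m]\setminus J$, and regard

$$V_J=\{s\in V\mid s_J=0\},\qquad W_J=\{u\in W\mid u_J=0\}$$

as subspaces of $\mathbb R^L$. Both $V$ and $W$ project onto $\mathbb R^J$, by Lemma 2(i) and (iii), respectively. Hence $\dim V_J=(n-q+1)+1$ and $\dim W_J=(m-n)+1$. The slack vector of the point $A_N^{-1}b_N$ and the chosen extreme ray show that $N\setminus J$ is complementary for $(V_J,W_J)$.

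There are at most $h_q(m)$ possible sets $J$. For one of them, $(V_J,W_J)$ therefore has at least $v/h_q(m)>1$ complementary sets. Lemma 1 with $r=q-1$ yields the required games.

(c) The first inequality in (2) is part (a) for one game. The second follows from part (b) with $d=n-q+1$ and $d'=m-n$.

By definition, $g_{q-1}(m)\le\gamma_q^m$. Since $h_q(m)$ is polynomial in $m$, (2) gives $\limsup v_q(m)^{1/m}\le\gamma_q$. Conversely, let $\Gamma$ be a nondegenerate game of size $k$ and rank at most $q-1$. Part (a) gives

$$v_q(m)\ge\nu(\Gamma)^{\lfloor m/k\rfloor}.\tag{6}$$

Taking $m$-th roots, letting $m\to\infty$ and then taking the supremum over $\Gamma$, we get $\liminf v_q(m)^{1/m}\ge\gamma_q$. By (2), $g_{q-1}(m)^{1/m}$ has the same limit.

Finally, let $q(m)\to\infty$ and $q(m)/m\to0$. Then $h_{q(m)}(m)=2^{o(m)}$, so (2) gives $v_{q(m)}(m)\le2^{o(m)}\gamma^m$. For every nondegenerate game $\Gamma$, inequality (6) holds with $q=q(m)$ once $m$ is large. Hence $v_{q(m)}(m)^{1/m}\to\gamma$. $\square$
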